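# About √p Paired Samples Are Necessary and Sufficient for Outcome-Oriented Root Causes in Linear Models, Given Polynomially Many Unpaired Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-Oriented Root-Cause Analysis (OORCA) asks for the intervened ancestors of an outcome when the causal graph is unknown. Its recent cross-regression solution relies on **paired** samples, in which a normal and an abnormal record share their exogenous noise, and it needs about $p$ pairs for $p$ variables. We determine how far ordinary, unpaired samples can reduce this number. The task is to report every root cause of standardized effect size at least $\epsilon$, and no variable that is not a root cause.

For linear models whose independent noises have bounded densities and fourth moments, we show that $n$ pairs and $\epsilon^{-2}p^{O(1+p/n^2)}$ unpaired samples suffice. The estimator needs no sparsity or condition-number bound, but takes exponential time. Conversely, for $\epsilon\le 1/(50\sqrt n)$, we construct Gaussian models with nearly collinear auxiliary variables on which every estimator needs $2^{p/(24n^2)}/O(p^4)$ unpaired samples, whenever this quantity is at least one. Thus, for $\epsilon=1/p$ and a sufficiently large polynomial number of unpaired samples, the optimal number of pairs lies between order $\sqrt{p/\log p}$ and $\lceil\sqrt p\rceil$.

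## 1 Introduction

When a large system misbehaves, its operators must decide which components to repair. **Root-Cause Analysis (RCA)** treats faults as interventions and locates them by comparing normal and abnormal data. Existing methods (i) search over graphs (Ikram et al., 2022), (ii) attribute the anomaly within a given causal model (Budhathoki et al., 2022), or (iii) detect changes in statistics such as precision matrices (Varici et al., 2021).

*Identifying Outcome-oriented Root Causes via Cross Regression* (Anonymous, n.d.) narrows the goal to the **intervened ancestors** of one outcome. Its method, CRRC, inserts a column of the abnormal data into the normal data and refits a regression. Its analysis writes the two records as $X=W\Phi$ and $\tilde X=\tilde W\Phi$, with the *same* noise $\Phi$. Each abnormal row must therefore be an exact replay of a normal row.

However, exact replays are much harder to obtain than ordinary logs, and the regressions of CRRC need about $p$ of them to be defined. Pairs cannot be dropped entirely, because unpaired Gaussian data need not reveal the direction of even one edge. This raises the question of *how many pairs can be replaced by unpaired samples, and at what price*.

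Our contributions are the following.

- **An upper bound.** Under a mild noise condition, $n$ pairs and $\epsilon^{-2}p^{O(1+p/n^2)}$ unpaired samples find all root causes of effect size at least $\epsilon$ (Theorem 1). In particular, $\sqrt p$ pairs require only polynomially many unpaired samples.
- **A lower bound for all estimators.** For $\epsilon\le1/(50\sqrt n)$, the exponent $p/n^2$ is optimal up to a factor $\log p$ (Theorem 2). We build Gaussian systems in which the causal order of near-duplicate variables encodes a hidden rotation to exponential precision.
- **Three regimes.** For $\epsilon=1/p$, one needs $\Theta(p)$ pairs without unpaired data, and about $\sqrt p$ pairs with a large polynomial amount of it. A single pair suffices, but only with exponentially many unpaired samples (Corollary 1).

## 2 Problem Definition

**Notations.** There are $p\ge2$ variables, and the outcome is $Y=X_p$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_r$ for the $r$-th largest singular value. The letter $C$ denotes absolute constants.

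**Data Generation Process.** The normal and abnormal systems are
$$X=GX+Q\odot\Phi,\qquad \tilde X=\tilde G\tilde X+\tilde Q\odot\Phi .$$
The entries of $Q,\tilde Q$ are nonzero reals of either sign. The edges with nonzero weight in at least one system form a directed acyclic graph. Thus $X=W\Phi$ with $W=(I-G)^{-1}\operatorname{diag}(Q)$, and similarly $\tilde X=\tilde W\Phi$. The covariances are $\Sigma$ and $\tilde\Sigma$.

**Assumption A** (Noise). *The $\Phi_i$ are independent, with mean $0$ and variance $1$. Their densities and fourth moments are bounded by $\kappa$.*

Gaussian noise satisfies this with $\kappa=3$.

**Definition 1** (Data). *We observe $n$ pairs $(X,\tilde X)$, each generated from one draw of $\Phi$, together with $N$ unpaired samples from each system. All draws are independent.*

**Anomalies Modeling.** A variable is intervened if its structural equation differs between the systems. The set $X^{RC}$ consists of the intervened ancestors $X_k$ of $Y$ with $k<p$. Every pair satisfies
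$$\tilde X=MX,\qquad M=\tilde WW^{-1}.$$
Matrices supported on the ancestor relation, diagonal included, are closed under products and inverses, and their diagonals multiply. Hence
$$M_{kk}=\tilde Q_k/Q_k,\qquad M_{pk}=0\ \text{ unless }X_k\text{ is an ancestor of }Y. \tag{1}$$
We standardize the regression coefficient $M_{ik}$ by $\nu_{ik}=(\tilde\Sigma_{ii}(\Sigma^{-1})_{kk})^{1/2}$. The ratio $M_{ik}/\nu_{ik}$ is the semi-partial correlation of $\tilde X_i$ with $X_k$.

**Definition 2** ($\epsilon$-OORCA). *For $0<\epsilon\le1$, let*
$$X^{RC}_\epsilon=\{X_k:\ k<p,\ \ |M_{kk}-1|\ge\epsilon\nu_{kk},\ \ |M_{pk}|\ge\epsilon\nu_{pk}\}.$$
*An estimator succeeds if its output satisfies $X^{RC}_\epsilon\subseteq\hat X^{RC}\subseteq X^{RC}$.*

**Distinction from the Previous Setup.** CRRC has $N=0$ and no effect-size parameter. Its Assumption 1 makes every intervention change $W_{kk}=Q_k$, and our first inequality quantifies that change. The second inequality exempts ancestors whose influence is weak or cancels. Since $p$ pairs determine $M$ almost surely, they always suffice.

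**Remark 1.** Regress a response on $X$, and let $\beta$ be the population coefficient vector. Replacing $X_k$ by its paired value $\tilde X_k$ changes $\beta$ by $-(\beta_k/M_{kk})(M_{k\cdot}^\top-e_k)$. Cross-regression therefore reads off rows of $M$.

## 3 Our Method: Screening Causal Orders Before Regressing

### 3.1 Pre-Step: Listing Candidates from Unpaired Data

Let $S,\tilde S$ be the second-moment matrices of the unpaired samples. Whiten each pair by $z=S^{-1/2}X$ and $\tilde z=\tilde S^{-1/2}\tilde X$. Then $\tilde z=Tz$, where $T=\tilde S^{-1/2}MS^{1/2}$.

For an order $\pi$, let $L_\pi,\tilde L_\pi$ be the Cholesky factors of $S,\tilde S$ in that order. Define
$$\mathcal F=\{\tilde S^{-1/2}\tilde L_\pi\operatorname{diag}(\omega)L_\pi^{-1}S^{1/2}:\ \pi\text{ an order},\ \omega\in\{\pm1\}^p\}.$$
This is a list of at most $2^pp!$ orthogonal matrices. For large $N$, one of them is close to $T$.

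### 3.2 Correcting the Best Candidate

**Flaw of Plain Selection.** The list is so long that a wrong candidate can fit a few pairs by chance.

**Our Solution.** A candidate whose error has rank $r$ must satisfy about $rn$ accidental equations to fit $n$ pairs. Selection therefore leaves an error of nearly low rank, and fresh pairs reveal its column space. Orthogonality then supplies its row space as well. A regression on only $r$ constructed regressors removes the error. Taking $r$ proportional to $n$ produces the factor $n^2$.

### 3.3 Algorithm Details

---

**Algorithm 1** Screened cross-regression (using at most $p$ pairs).

1. Put $r=\lfloor n/3\rfloor$. Split the whitened pairs into matrices $(Z_l,\tilde Z_l)$, $l=1,2,3$, with $n-2r$, $r$ and $r$ columns.
2. **Screening.** Choose $O_1\in\mathcal F$ minimizing $\|\tilde Z_1-OZ_1\|_F$. Put $E_l=O_1^\top\tilde Z_l-Z_l$.
3. **Locating the error.** Using only $E_2$, choose a $p\times r$ matrix $P$ with orthonormal columns whose span contains the columns of $E_2$.
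4. **Regression.** Put $\hat T=O_1\big(I+E_3(P^\top Z_3)^{-1}P^\top\big)$, or $\hat T=O_1$ if $r=0$.
5. Put $\hat M=\tilde S^{1/2}\hat TS^{-1/2}$ and $\hat\nu_{ik}=(\tilde S_{ii}(S^{-1})_{kk})^{1/2}$.

**Output:** all $X_k$, $k<p$, with $|\hat M_{kk}-1|>\epsilon\hat\nu_{kk}/3$ and $|\hat M_{pk}|>\epsilon\hat\nu_{pk}/3$.

---

## 4 Theory: The Exchange Rate Between Paired and Unpaired Samples

All proofs are in the Appendix.

**Theorem 1** (Upper Bound). *Suppose Assumption A holds, $n\ge1$, and*
$$N\ge C\kappa^7\epsilon^{-2}p^{17}(2p)^{18p/n^2}.$$
*Then Algorithm 1 solves $\epsilon$-OORCA with probability at least $0.95$.*

The bound does not depend on the degrees, the number of interventions, or the condition numbers. For large effects, a standard moment estimator needs fewer pairs.

**Proposition 1.** *Under Assumption A, $\epsilon$-OORCA can be solved with probability at least $0.95$ if $n\ge C\kappa\epsilon^{-2}\log p$ and $N\ge C\kappa\epsilon^{-2}p^2$.*

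### 4.1 Lower Bound: No Estimator Does Much Better

**Theorem 2** (Lower Bound). *Let $n\ge1$ and $\epsilon\le1/(50\sqrt n)$. Suppose that either*

*(a) $N=0$ and $p\ge2n+5$, or*

*(b) $1\le N\le10^{-12}p^{-4}\,2^{p/(24n^2)}$.*

*Then every estimator fails at $\epsilon$-OORCA with probability greater than $2/5$ on some model with Gaussian noise. This holds even if $\Sigma$ is known and $Y$ is a non-intervened sink.*

By Proposition 1, the restriction on $\epsilon$ is necessary up to a logarithmic factor.

Part (b) is built from *switches*. A switch consists of two nearly identical variables. One comes early in the causal order and the other late, and the data do not show which is which. Another variable nearly cancels a sum of switches, so its standardized residual depends strongly on these choices. Order $p$ switches encode order $n^2$ numbers, with order $p/n^2$ binary digits each. This suffices to simulate a random rotation of more than $2n$ coordinates, which conceals from $n$ pairs whether one intervened variable is an ancestor of $Y$.

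**Corollary 1.** *Let $n^*$ be the least number of pairs with which some estimator succeeds with probability at least $0.95$ on all models satisfying Assumption A with $\kappa=3$. Fix $A\ge38$ and let $p$ be large.*

*(i) If $N=0$ and $\epsilon=1/p$, then $(p-5)/2<n^*\le p$.*

*(ii) If $N=\lfloor p^A\rfloor$ and $1/p\le\epsilon\le1/50$, then for some $c_A>0$,*
$$c_A\min\{\sqrt{p/\log p},\ \epsilon^{-2}\}\le n^*\le\min\{\lceil\sqrt p\rceil,\ C\epsilon^{-2}\log p\}.$$

*(iii) If $1/p\le\epsilon\le1/50$, the least $N$ for which one pair suffices lies between $2^{\Omega(p)}$ and $p^{O(p)}$.*

### 4.2 Computational Complexity Analysis

Algorithm 1 enumerates $\mathcal F$, so it takes exponential time. With exact covariances, the problem is much easier.

**Proposition 2.** *Under Assumption A, the matrices $\Sigma,\tilde\Sigma$ and one pair determine $M$ almost surely, in $O(p^3)$ exact real operations.*

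Theorem 2 shows that this identification is exponentially unstable in the worst case, whichever algorithm is used.

## 5 Related Work

**RCA with Few Abnormal Samples.** Li et al. (2025) use Cholesky factors over permutations to locate a single mean-shift root cause. The preprint arXiv:2612.09795 studies several mean-shift root causes from few anomalous samples. We also search over Cholesky factors, but allow every edge weight and noise scale to change.

**Identification from Pairs or Non-Gaussianity.** Brehmer et al. (2022) use noise-sharing pairs to identify causal representations at the population level. Non-Gaussian noise identifies a linear model without any pairs (Shimizu et al., 2006). It also gives ancestor regression, the pre-step of CRRC, its power (Schultheiss & Bühlmann, 2023). Our upper bounds cover both kinds of noise, whereas Theorem 2 does not apply to classes bounded away from Gaussianity. We know of no earlier trade-off between paired and unpaired samples for RCA.

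**Learning Matrices from Products.** The closest mathematical work is Amsel et al. (2025). They show that about $\sqrt{\log|\mathcal F|}$ *chosen* products with a matrix *and its transpose* suffice to approximate it from a finite family $\mathcal F$, and are necessary for some families. The square-root phenomenon is theirs. Our products are passive and one-sided, and our hard family must be realized by the causal orders of two fixed covariances. Step 3 of Algorithm 1 is the randomized range finder (Halko et al., 2011). Lemmas 1 and 2 are elementary forms of known perturbation and small-ball bounds (Sun, 1991; Rudelson & Vershynin, 2015).

## 6 Conclusion

For small effect sizes, polynomially many unpaired samples reduce the number of pairs needed for OORCA from order $p$ to about $\sqrt p$, and no further. Three questions remain open: (a) closing the logarithmic gap in the exponent; (b) attaining the upper bound in polynomial time; and (c) finding the optimal number of pairs under a bounded condition number, since our lower bound uses near-collinearity.

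# Appendix

## A Proofs of the Upper Bounds

### A.1 Two Lemmas

**Lemma 1.** *Let $E$ be symmetric with $\|E\|_F\le1/10$, and let $H$ be the Cholesky factor of $I+E$ in any order. Then $\|H-I\|_F\le\|E\|_F$.*

*Proof.* Let $H_t$ be the factor of $I+tE$. The matrix $H_t^{-1}H_t'$ is triangular, and its sum with its transpose is $H_t^{-1}EH_t^{-\top}$. Hence $\|H_t^{-1}H_t'\|_F\le\|E\|_F/(0.9\sqrt2)$. Since $\|H_t\|\le\sqrt{1.1}$, we get $\|H_t'\|_F\le\|E\|_F$. Integrate over $[0,1]$. $\square$

**Lemma 2.** *Under Assumption A, let $z=A_0\Phi$ with $\|A_0^{-1}\|\le2$, and put $c_0=4\kappa\sqrt p$.*

*(a) If $\sigma_r(A)\ge\eta$, then $\Pr(\|Az\|\le t)\le(c_0t/\eta)^r$.*

*(b) Let $V$ be $r\times p$ with orthonormal rows, and let the columns of $Z$ be $r$ independent copies of $z$. Then $\|(VZ)^{-1}\|\le400\kappa p^2$ with probability at least $0.99$.*

*Proof.* (a) Let the rows of $V_0$ be the top $r$ right singular vectors of $AA_0$. Then $\|Az\|\ge(\eta/2)\|V_0\Phi\|$. By Cauchy–Binet, some $r\times r$ minor of $V_0$ has absolute value at least $p^{-r/2}$. Conditioning on the other coordinates of $\Phi$ shows that $V_0\Phi$ has density at most $(\kappa\sqrt p)^r$. The event confines $V_0\Phi$ to a cube of side $4t/\eta$.

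(b) Condition on all columns but one, and apply (a) with $r=1$. The remaining column of $VZ$ lies within $t$ of the span of the others with probability at most $c_0t$. So all $r$ such distances exceed $1/(100c_0r)$ with probability at least $0.99$. Their reciprocals are the row norms of $(VZ)^{-1}$, whose norm is then at most $100c_0r^{3/2}$. $\square$

### A.2 Proof of Theorem 1

We may assume $n\le p$, since $(2p)^{18/p}$ is bounded. For a large absolute constant $C_1$, put
$$\Lambda=(100\cdot2^pp!)^{9/n^2},\qquad \delta=\frac{\epsilon}{C_1\kappa^3p^{15/2}\Lambda},\qquad \eta=120\,p\,c_0\Lambda\delta .$$
The hypothesis gives $N\ge200\kappa p^2/\delta^2$.

**Step 1: A good candidate exists.** Each entry of $W^{-1}SW^{-\top}-I$ has mean zero and variance at most $\kappa/N$. With probability at least $0.99$, this matrix and its abnormal counterpart both have Frobenius norm at most $\delta$. Condition on unpaired samples with this property.

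Let $H,\tilde H$ be the Cholesky factors of $W^{-1}SW^{-\top}$ and $\tilde W^{-1}\tilde S\tilde W^{-\top}$ in a true causal order $\pi$. By Lemma 1, both are within $\delta$ of $I$. The matrices $WH$ and $\tilde W\tilde H$ equal $L_\pi$ and $\tilde L_\pi$ up to column signs. Therefore $U=S^{-1/2}WH$ and $\tilde U=\tilde S^{-1/2}\tilde W\tilde H$ are orthogonal, and $O^*=\tilde UU^\top$ belongs to $\mathcal F$. Moreover,
$$z=UH^{-1}\Phi,\qquad T=\tilde U\tilde H^{-1}HU^\top,\qquad\|T-O^*\|\le3\delta .$$
Thus Lemma 2 applies to $z$. By Markov's inequality, $\|[Z_1,Z_2,Z_3]\|_F\le20p$ with probability at least $0.99$.

**Step 2: Screening leaves an error of nearly low rank.** When this norm bound holds, the choice of $O_1$ gives
$$\|(O_1-O^*)Z_1\|_F\le2\|(T-O^*)Z_1\|_F\le120p\delta.$$
By Lemma 2(a), a fixed $O\in\mathcal F$ with $\sigma_{r+1}(O-O^*)\ge\eta$ satisfies $\|(O-O^*)Z_1\|_F\le120p\delta$ with probability at most
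$$\Lambda^{-(r+1)(n-2r)}\le\Lambda^{-n^2/9}=\frac1{100\cdot2^pp!}.$$
Outside a further event of probability $0.01$, we therefore have $\sigma_{r+1}(O_1-O^*)\le\eta$.

Put $D=O_1^\top T-I$, so that $E_l=DZ_l$. Since $3\delta\le\eta$, we have $\sigma_{r+1}(D)\le2\eta$. If $r=0$, then $\|\hat T-T\|\le2\eta\le\epsilon/3$, and we pass to Step 5.

**Step 3: The second batch locates the error.** Put $\Pi=I-PP^\top$ and $\xi=20p\cdot400\kappa p^2$. Let the rows of $V$ be the top $r$ right singular vectors of $D$. Then $D=DV^\top V+F$ with $\|F\|\le2\eta$, and
$$0=\Pi DZ_2=\Pi DV^\top(VZ_2)+\Pi FZ_2 .$$
The matrix $V$ is independent of $Z_2$. Outside an event of probability $0.01$, Lemma 2(b) gives $\|\Pi DV^\top\|\le2\eta\xi$, and hence $\|\Pi D\|\le2\eta(1+\xi)$.

Now $R=O_1^\top O^*$ is orthogonal, so $(R-I)^\top=-(R-I)R^\top$. Consequently $\|(R-I)\Pi\|=\|\Pi(R-I)\|$. Since $\|D-(R-I)\|\le\eta$,
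$$\|D\Pi\|\le\|\Pi D\|+2\eta\le6\eta\xi .$$

**Step 4: The third batch removes the error.** Inserting $I=PP^\top+\Pi$ gives
$$E_3(P^\top Z_3)^{-1}P^\top-D=D\Pi\big(Z_3(P^\top Z_3)^{-1}P^\top-I\big).$$
The matrix $P$ is independent of $Z_3$. Outside an event of probability $0.01$, Lemma 2(b) gives
$$\|\hat T-T\|\le6\eta\xi(1+\xi)\le\epsilon/3,$$
where the last step uses the choice of $\delta$.

**Step 5: Thresholding.** By Cauchy–Schwarz, $|\hat M_{ik}-M_{ik}|\le\epsilon\hat\nu_{ik}/3$ for all $i,k$. By (1), every reported variable is a root cause. Also $\hat\nu_{ik}\le1.2\,\nu_{ik}$. For a member of $X^{RC}_\epsilon$, each tested quantity is therefore at least $\epsilon/2$ times its $\hat\nu$, so the variable is reported. The five exceptional events have total probability at most $0.05$. $\square$

### A.3 Proof of Proposition 1

Repeat Step 1 with $\delta=\epsilon/20$. We have $M_{ik}/\hat\nu_{ik}=u_i^\top Tv_k$ for the known unit vectors $u_i\propto\tilde S^{1/2}e_i$ and $v_k\propto S^{-1/2}e_k$. Since $\mathbb E[\tilde zz^\top]=\tilde U\tilde H^{-1}H^{-\top}U^\top$, the variable $(u_i^\top\tilde z)(v_k^\top z)$ has mean within $3\delta$ of this ratio. Its variance is at most $C\kappa$.

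Take the median of $C\log p$ averages, each over $C\kappa/\epsilon^2$ pairs. By Chebyshev's and Hoeffding's inequalities, all $2(p-1)$ required ratios are estimated within $\epsilon/3$ with probability at least $0.99$. Step 5 applies. $\square$

### A.4 Proof of Proposition 2

View variables as linear forms in $\Phi$. Let $\rho_{j|I}$ be the standardized residual of $X_j$ on $X_I$, and define $\tilde\rho_{j|I}$ likewise. There are finitely many such forms. Almost surely, $\tilde\rho_{j|I}=\pm\rho_{j|I}$ holds on the observed pair only when it holds identically.

Start with $I=\emptyset$, and repeatedly add any $j$ satisfying this equality. The spans of $X_I$ and $\tilde X_I$ remain equal. Let $j$ be the first variable outside $I$ in a true causal order. The common span contains all earlier noises, so both residuals of $j$ are multiples of the residual of $\Phi_j$. Thus $j$ qualifies, and the procedure never stalls. The resulting $p$ identities determine $M$. The cost is that of two pivoted Cholesky factorizations. $\square$

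## B Proof of the Lower Bound

Put $m=2n+2$ and $s=1/(10\sqrt n)$. We use the inverse-Wishart mean: if $Z$ is a standard Gaussian $\ell\times n$ matrix with $\ell\ge2n+1$, then
$$\mathbb E\operatorname{tr}(Z^\top Z)^{-1}=\frac{n}{\ell-n-1}\le1. \tag{2}$$

### B.1 A Rotation That Conceals One Ancestor

The *core space* $\mathbb R^{m+2}$ has orthonormal basis $e_1,\dots,e_m,e_K,e_J$. The variable $K$ will be the suspected root cause, and $J$ will be the only parent of $Y$.

Let $u$ be uniform on the unit sphere of $\operatorname{span}(e_2,\dots,e_m)$, and put $f=(e_K-e_1)/\sqrt2$. Under two hypotheses, define
$$o_K=\frac{e_K+e_1}{\sqrt2},\qquad
o_J=\begin{cases}(e_J+u)/\sqrt2&\text{under }\mathsf H_0,\\ (e_J+sf+\sqrt{1-s^2}\,u)/\sqrt2&\text{under }\mathsf H_1.\end{cases}$$
These vectors are orthonormal. Let $O$ have them as rows $K$ and $J$, and let its other rows be a uniformly random orthonormal basis of their complement. Then $O_{KK}=1/\sqrt2$. The entry $O_{JK}$ is $0$ under $\mathsf H_0$ and $s/2$ under $\mathsf H_1$.

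**Lemma 3.** *Let $Z$ be an independent standard Gaussian $(m+2)\times n$ matrix. The laws of $(Z,OZ)$ under $\mathsf H_0$ and $\mathsf H_1$ are within $0.07$ in total variation.*

*Proof.* Given $(Z,u)$, the first $m$ rows of $OZ$ are uniform among the $m\times n$ matrices with Gram matrix $Z^\top(I-o_Ko_K^\top-o_Jo_J^\top)Z$. This law depends only on $(Z,Z^\top o_J)$, in the same way under both hypotheses. It therefore suffices to compare $Z^\top o_J$ given $Z$.

Let $Z_u$ consist of rows $2,\dots,m$ of $Z$. Let $t$ be the first $n$ coordinates of a uniform unit vector in $\mathbb R^{2n+1}$. After a common invertible affine map, the two conditional laws are those of
$$t\qquad\text{and}\qquad\sqrt{1-s^2}\,t+\mu,\qquad\text{where }\mu=s(Z_u^\top Z_u)^{-1/2}Z^\top f.$$
The vector $Z^\top f$ is standard Gaussian and independent of $Z_u$, so (2) gives $\mathbb E\|\mu\|\le s$.

The density of $t$ is proportional to $(1-\|t\|^2)^{(n-1)/2}$ on the unit ball, and is radially nonincreasing. Scaling by $c=\sqrt{1-s^2}$ raises it pointwise by a factor of at most $c^{-n}$. This costs at most $1-c^n\le ns^2$ in total variation. Translation by $\mu$ costs $\Pr(|t_1|\le\|\mu\|/2)$. The density of $t_1$ is at most $\Gamma(n+\frac12)/(\sqrt\pi\,\Gamma(n))\le\sqrt{n/\pi}$. The expected total is at most $ns^2+s\sqrt{n/\pi}<0.07$. $\square$

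**Proof of Theorem 2(a).** For a standard Gaussian core vector $z$, let the normal variables be $V_j=z_j$ for $j\le m$, $K=z_K$ and $J=z_J$. Let the abnormal ones be $\tilde V_j=z_j$, $\tilde K=o_K^\top z$ and $\tilde J=o_J^\top z$. In both systems put $Y=J+\Phi_Y$, and pad with isolated variables.

Under $\mathsf H_0$, the variable $K$ is not an ancestor of $Y$. Under $\mathsf H_1$, its two standardized effects are $1-1/\sqrt2$ and $s/(2\sqrt2)$, so $K\in X^{RC}_\epsilon$. The data are a function of $(Z,OZ)$ and independent noise. By Lemma 3, the average failure probabilities under the two hypotheses sum to at least $0.93$. $\square$

Unpaired samples would expose $u$ in this example. We next realize $O$ through the causal order alone, keeping both covariances fixed.

### B.2 Encoding the Rotation in a Causal Order

Let $B,\tilde B$ be invertible matrices with rows indexed by variables. Given an order, apply Gram–Schmidt to the rows of each, with any choice of signs. This gives orthogonal matrices $U,\tilde U$. For standard Gaussian $z$, put $\Phi=Uz$ and
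$$X=Bz=(BU^\top)\Phi,\qquad\tilde X=\tilde B(\tilde U^\top U)z=(\tilde B\tilde U^\top)\Phi. \tag{3}$$
Both coefficient matrices of $\Phi$ are invertible and triangular in that order, so (3) is a model of Section 2. Its covariances do not depend on the order. Call $\tilde U^\top U$ its *coupling*.

**Lemma 4.** *Let $b\ge1$, $q=m(m+2)b$, $p\ge m+2$ and $\gamma=60p\,2^{-b}\le1/5$. There are matrices $B,\tilde B$ on the variables $V_1,\dots,V_m,K,J$ and $R_g^\pm$, $g\le q$, with the following properties.*

*(i) In both matrices, rows $K$ and $J$ are $e_K$ and $e_J$. Every other row of $B$ is orthogonal to $e_K$.*

*(ii) For every $O$ arising in Section B.1, some order and signs give a coupling $O^\circ$ with $\|O^\circ-O\oplus I_{2q}\|_F\le\gamma$. This order puts $J$ before $K$ under $\mathsf H_0$, and $K$ before $J$ under $\mathsf H_1$.*

*Proof.* **Construction.** Extend the core basis by orthonormal vectors $h_g,\zeta_g$ for $g\le q$. Identify the indices $g$ with the triples $(j,c,t)$, where $j\le m$, $c$ is a core coordinate, and $1\le t\le b$. Put $\ell_g=2^{1-t}e_c$, and let $\mathcal I_j$ be the set of indices with first entry $j$.

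Fix a transcendental $\lambda\in(0,1)$. For small $\tau>0$, put $d_g=\ell_g+\tau^g\zeta_g$ and define the rows as follows.

| Variable | Row of $B$ | Row of $\tilde B$ |
|---|---|---|
| $R_g^\pm$ | $h_g\pm\tau\zeta_g$ | $h_g\pm\tau d_g$ |
| $V_j$ | $e_j$ | $\tau\lambda e_j-\sum_{g\in\mathcal I_j}h_g$ |
| $K,\ J$ | $e_K,\ e_J$ | $e_K,\ e_J$ |

For $a\in\{\pm1\}^q$, consider the order
$$R_1^{a_1},\dots,R_q^{a_q};\quad V_1,\dots,V_m;\quad(J,K)\text{ or }(K,J);\quad R_1^{-a_1},\dots,R_q^{-a_q}.$$
Write $e',e''$ for $e_J,e_K$ in the chosen order, and put
$$v_j(a)=\lambda e_j+\sum_{g\in\mathcal I_j}a_g\ell_g .$$

**The limit $\tau\to0$.** We use the following observation. Suppose that, for each $i$, some linear combination of the first $i$ rows converges to a vector $c_i$, and that the $c_i$ are linearly independent. Then the matrix is invertible for small $\tau$, and the span of its first $i$ rows converges to $\operatorname{span}(c_1,\dots,c_i)$. Its Gram–Schmidt vectors therefore converge, up to signs, to those of $(c_i)$.

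For $B$, the vectors $c_i$ can be taken to be
$$h_1,\dots,h_q;\quad e_1,\dots,e_m;\quad e',e'';\quad\zeta_1,\dots,\zeta_q .$$
We claim that for $\tilde B$ they can be taken to be
$$h_1,\dots,h_q;\quad v_1(a),\dots,v_m(a);\quad e',e'';\quad\zeta_1,\dots,\zeta_q .$$
These are independent. Indeed, the first $m$ coordinates of the $v_j(a)$ form $\lambda I$ plus a rational matrix, which is invertible because $\lambda$ is transcendental.

The first and third groups are immediate. For the second, add the rows $R_g^{a_g}$, $g\in\mathcal I_j$, to row $V_j$ and divide by $\tau$. The result is
$$\lambda e_j+\sum_{g\in\mathcal I_j}a_gd_g\longrightarrow v_j(a).$$

For the last group, consider the span just after $R_g^{-a_g}$ is added. It contains $d_1,\dots,d_g$. Hence, for every $j$, it contains
$$\lambda e_j+\sum_{i\in\mathcal I_j,\ i>g}a_id_i=\Big(\lambda e_j+\sum_{i\in\mathcal I_j,\ i>g}a_i\ell_i\Big)+O(\tau^{g+1}).$$
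By transcendence again, the bracketed vectors and $e_K,e_J$ form a basis of the core space. The span therefore contains a vector $\ell_g+O(\tau^{g+1})$. Subtracting it from $d_g$ and dividing by $\tau^g$ gives $\zeta_g+O(\tau)$. This proves the claim.

With suitable signs, the coupling thus converges to $O_a\oplus I_{2q}$. Here $O_a$ maps $e_1,\dots,e_m,e',e''$ to the Gram–Schmidt vectors of $v_1(a),\dots,v_m(a),e',e''$. There are finitely many orders, so one value of $\tau$ brings every coupling within $\gamma/6$ of its limit in Frobenius norm.

**Rounding.** The sums $\sum_{t\le b}\pm2^{1-t}$ approximate every point of $[-2,2]$ within $2^{1-b}$. Choose $a$ so that each coordinate of each $v_j(a)-Oe_j$ has absolute value at most $2^{1-b}$.

List the core coordinates in the chosen order, and put $F=[e_1,\dots,e_m,O^\top e',O^\top e'']$. Its last two columns are $o_J,o_K$ under $\mathsf H_0$, and $o_K,o_J$ under $\mathsf H_1$. In both cases $F$ is upper triangular, with diagonal $1,\dots,1,2^{-1/2},2^{-1/2}$. The inverse of its last $2\times2$ block has norm at most $2$, and the block above it has norm at most $1$. Hence $\|F^{-1}\|\le5$. It follows that
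$$[v_1(a),\dots,v_m(a),e',e'']=O(I+E)F,\qquad\|E\|_F\le10p\,2^{-b}=\gamma/6 .$$
Let $H$ be the Cholesky factor of $(I+E)^\top(I+E)$. Lemma 1 gives $\|H-I\|_F\le3\|E\|_F\le1/10$. Uniqueness of the QR factorization gives $O_a=O(I+E)H^{-\top}$. Therefore
$$\|O_a-O\|_F\le\frac{4\|E\|_F}{0.9}\le\frac{5\gamma}{6},$$
which proves (ii). Property (i) can be read from the table. $\square$

### B.3 Proof of Theorem 2(b)

Put
$$b=\Big\lfloor\frac{p-4n-6}{2m(m+2)}\Big\rfloor,\qquad\alpha=\frac1{50p\sqrt N}.$$
Since $2m(m+2)\le48n^2$, we have $b\ge p/(48n^2)-2$. The hypothesis then gives $2^b\ge1.5\cdot10^5p^2\sqrt N$. Hence $b\ge1$ and $\gamma\le\alpha/50$, so Lemma 4 applies.

**The models.** Besides the variables of Lemma 4, use the outcome $Y$ and
$$n_0=p-2q-m-3\ge2n+1$$
source variables, placed first in the order. Draw $O$ under $\mathsf H_0$ or $\mathsf H_1$, and take the corresponding order and coupling $O^\circ$. Independently draw a $(2q+m+2)\times n_0$ standard Gaussian matrix $\Gamma$. These are model parameters, fixed across samples.

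For independent standard Gaussian vectors $z_0,z$, let the non-outcome variables be
$$(z_0,\ Bz)\quad\text{and}\quad(z_0,\ \tilde B\tilde z),\qquad\text{where }\tilde z=O^\circ z+\alpha\Gamma z_0,$$
in the normal and abnormal systems respectively. In both systems put $Y=J+\Phi_Y$. The sources come first, so this is a valid model by (3). The normal covariance is the same in all these models.

**The correct answers differ.** Under $\mathsf H_0$, the variable $K$ comes after $J$, so $K\notin X^{RC}$.

Under $\mathsf H_1$, use Lemma 4(i). The normal variable $K=z_K$ is independent of all other normal variables. Hence $(\Sigma^{-1})_{KK}=1$ and
$$M_{KK}=O^\circ_{KK}\le2^{-1/2}+\gamma,\qquad M_{YK}=O^\circ_{JK}\ge s/2-\gamma .$$
We have $\alpha\|\Gamma\|_F\le1$ except with probability at most $\alpha^2p^2<0.001$. On this event, $\nu_{KK},\nu_{YK}\le\sqrt3$. Since $\gamma\le s/10$, both standardized effects exceed $s/5\ge\epsilon$. Thus $K\in X^{RC}_\epsilon$.

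**The data barely differ.** Reveal $B$ and $\tilde B$. Observing the variables is then equivalent to observing $z_0,z,\tilde z$ and the independent noise $\Phi_Y$. Under each hypothesis, we make two replacements.

*Unpaired samples.* The normal ones are standard Gaussian. In an abnormal one, $\tilde z$ given $z_0$ has law $\mathcal N(\alpha\Gamma z_0,I)$, because $O^\circ$ is orthogonal. Given the parameters, the $N$ abnormal samples have Kullback–Leibler divergence $N\alpha^2\|\Gamma\|_F^2/2$ from standard Gaussian samples, and are independent of the pairs. Replace them by standard Gaussian samples. By Pinsker's and Jensen's inequalities, this changes the law of the data by at most $\alpha p\sqrt N/2=0.01$ in total variation.

*Pairs.* In matrix form, the pairs are $Z_0$, $Z$ and $\tilde Z=O^\circ Z+\alpha\Gamma Z_0$. After the first replacement, $\Gamma$ appears nowhere else. Given $(O,Z_0,Z)$, the rows of $\tilde Z$ are independent Gaussians with covariance $\alpha^2Z_0^\top Z_0$. Replace $O^\circ$ by $O\oplus I$ in their mean. By (2), the expected divergence is at most
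$$\frac{\gamma^2}{2\alpha^2}\,\mathbb E\operatorname{tr}(Z_0^\top Z_0)^{-1}\le\frac{\gamma^2}{2\alpha^2}.$$
This costs at most $\gamma/(2\alpha)\le0.01$ in total variation.

After both replacements, the data are obtained from the experiment of Lemma 3 by a randomized map that does not depend on the hypothesis. The two original laws are therefore within $0.07+4(0.01)=0.11$.

Reporting $K$ is a failure under $\mathsf H_0$. Omitting it is a failure under $\mathsf H_1$, except on parameters of probability below $0.001$. The two average failure probabilities thus sum to at least $0.889$, and some model has failure probability greater than $2/5$. $\square$

### B.4 Proof of Corollary 1

Part (i) follows from Theorem 2(a) and the fact that $p$ pairs determine $M$.

For the upper bound in (ii), Theorem 1 with $n=\lceil\sqrt p\rceil$ requires at most $Cp^{37}$ unpaired samples, and Proposition 1 requires at most $Cp^4$. For the lower bound, apply Theorem 2(b) with
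$$n=\Big\lfloor\min\Big\{\sqrt{\frac{p}{24(A+5)\log_2p}},\ \frac1{2500\epsilon^2}\Big\}\Big\rfloor ,$$
which is at least $1$ for large $p$.

Part (iii) is the case $n=1$ of Theorems 1 and 2. $\square$
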